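# The Size of Linear Formulations of Logic Cuts for Divergent Processing Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how large a linear program must be, in the worst case, to imply all the logic cuts of an acyclic processing network in which each unit has at most one input. For such a network of size $n$, the $O(n)$ premiere cuts of Hooker, Yan, Grossmann and Raman imply every logic cut when used symbolically. To imply every logic cut as an inequality takes $2^{\Theta(n/\log n)}$ inequalities, even when auxiliary variables and equations are free. If the inequalities need hold only within a factor $K$, the number is $2^{\Theta(\sqrt{n/\log 2K})}$. This holds for $1+\varepsilon\le K\le 2^{cn^{1/3}}$, where $\varepsilon>0$ is fixed and $c>0$ is an absolute constant. In particular, on some networks every relaxation of polynomial size violates a logic cut by a factor $2^{\Omega(n^{1/3})}$.

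## 1 Introduction

The cost of solving a mixed integer model depends heavily on the strength of its linear relaxation. When the model has logical structure, it is natural to ask how much of that structure a relaxation of reasonable size can absorb.

Hooker, Yan, Grossmann and Raman [12] introduced *logic cuts* for processing networks with fixed charges. Such a cut forbids building unit $i$ when the absence of a set $S$ of units would leave it without flow. It can be applied symbolically, or it can be added to the model as the inequality $y_i\le\sum_{j\in S}y_j$. The main theorem of [12] states that a short list of *premiere cuts* implies all the others. That statement concerns 0-1 points. This paper asks how far it can be extended to the fractional points that a linear relaxation also contains.

We study *divergent* networks, in which each unit has at most one input. Networks of single-feed distillation columns are of this kind, and on this class the premiere cuts are logically complete. We allow any linear system, with any auxiliary variables, that retains all undominated designs. Like the logic cuts themselves, the system must not depend on the costs. Let $s(n,K)$ be the number of inequalities needed, for the worst divergent network of size at most $n$, to enforce $y_i\le K\sum_{j\in S}y_j$ for every logic cut. We prove that

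$$\log s(n,1)=\Theta\Big(\frac n{\log n}\Big),\qquad \log s(n,K)=\Theta\Big(\sqrt{\frac n{\log 2K}}\Big)\quad\text{for }1+\varepsilon\le K\le 2^{cn^{1/3}},$$

with $\varepsilon>0$ fixed. Thus any fixed tolerance lowers the exponent from $n/\log n$ to $\sqrt n$, while much larger tolerances bring only slow further gains. The results are asymptotic, and the constants in the constructions are large.

The question is equivalent to one about covering inequalities for monotone circuits. Hrubeš [13] observed that shallow circuits yield small formulations. This observation was developed by Göös, Jain and Watson [9], Bazzi et al. [2], and Fiorini, Huynh and Weltge [6]. Together with a theorem of Dymond and Tompa [5] it gives our upper bound for $K=1$, which is therefore not new. Hrubeš [14] also related the limit $K\to\infty$ to circuit size.

Lower bounds of $2^{\Omega(n/\log n)}$ and $2^{\Omega(n)}$ for explicit polytopes appear in [9] and in Pelleriti and Pokutta [18], and Part [16] obtains superpolynomial bounds for related matrices at polynomially large $K$. These rest on parity constraints, whereas our instances are settled by unit propagation. For functions with small monotone circuits, the lower bounds in [4, 11] concern formulas and depth, and do not apply to linear programs.

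The closest earlier result is that of Göös et al. [8]: Sherali–Adams proofs of degree $n^{o(1)}$ need coefficients $\exp(n^{\Omega(1)})$ to simulate constant-width resolution. We borrow their plan of losing a constant factor in each of a chain of blocks. Our bounds apply to all linear programs and have the optimal order in the exponent. We have not found either lower bound, or the upper bound for $K>1$, in the literature.

Section 2 gives a small example, Section 3 defines formulations, and Section 4 characterizes their size. Section 5 proves the upper bounds. Section 6 builds hard networks from graphs, and Sections 7 and 8 supply the graphs for the exact and approximate cases. Section 9 lists open questions. All logarithms written $\log$ are to base 2.

## 2 Illustration of a Weak Formulation

Consider units $a_0,\dots,a_m$. The output of $a_{t-1}$ may be sent to either of two units $b_t,c_t$, whose outputs are pooled and fed to $a_t$. The premiere cuts, written as inequalities, are

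$$y_{a_{t-1}},\,y_{a_t}\le y_{b_t}+y_{c_t},\qquad y_{b_t},\,y_{c_t}\le y_{a_{t-1}},\qquad y_{b_t},\,y_{c_t}\le y_{a_t}.$$

Used symbolically, they close $a_0$ as soon as $a_m$ is closed. Yet they admit the point that gives value $2^{-t}$ to every unit with subscript $t$. This point violates the logic cut $y_{a_0}\le y_{a_m}$ by a factor $2^m$.

Here the defect is easy to repair. For each unit $i$, require auxiliary flows of value $y_i$ from the sources to $i$ and from $i$ to the sinks, with capacity $y_j$ at each unit $j$. When all units have at most one input and one output, a logic cut blocks all paths of one of these two kinds, so its inequality follows. We will see that no small repair exists in general once units may have several outputs.

## 3 Definition of a Formulation

As in [12], a *processing network* is an acyclic digraph whose nodes are *units* or *structural nodes*. All sources and sinks are units. Arcs carry nonnegative flows, which are conserved at structural nodes. Unit $i$ has a level $Z_i$ with $0\le Z_i\le M_iy_i$, where $M_i>0$ and $y_i\in\{0,1\}$. Each arc entering or leaving $i$ carries a fixed positive multiple of $Z_i$. The *size* of the network is its number of nodes plus arcs. It is *divergent* if at most one arc enters each unit.

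A 0-1 vector $y$ is a *design*, and unit $i$ is *open* if $y_i=1$. Following Lemma 3 of [12], the rule

$$y_i\Rightarrow\bigvee_{j\in S}y_j \tag{1}$$

is a *logic cut* if closing the units in $S$ forces $Z_i=0$. It is a *premiere cut* if $S$ consists of the first units met on the paths that start with a given output of $i$, or on the paths traced backward from a given input. There are at most two premiere cuts per arc.

A design is *undominated* if each open unit has positive level in some flow feasible for that design. Equivalently, the design satisfies every logic cut (1).

Let $K\ge1$. A *$K$-formulation* is a system of linear equations and inequalities, in $y$ and any further real variables, with two properties:

- Every undominated design extends to a solution.
- Every solution satisfies $0\le y\le 1$ and, for every logic cut (1), $y_i\le K\sum_{j\in S}y_j$.

Its *size* is its number of inequalities. The auxiliary variables may include the flows of the original model. We let $s(n,K)$ be the least $s$ such that every divergent network of size at most $n$ has a $K$-formulation of size at most $s$.

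## 4 Characterizing Formulations

We first express the ability to carry flow by a monotone circuit. The *children* of a node are the heads of its outgoing arcs, and its *parents* are the tails of its incoming arcs. With $w$ ranging over the children of $v$, put

$$\mathrm{down}(v)=y_v\wedge\bigwedge_w\mathrm{down}(w)\ \text{ for a unit},\qquad \mathrm{down}(v)=\bigvee_w\mathrm{down}(w)\ \text{ otherwise}.$$

Put $\mathrm{up}(v)=\mathrm{down}(v)$ for a source. For other nodes put $\mathrm{up}(v)=\mathrm{down}(v)\wedge\bigvee_u\mathrm{up}(u)$, where $u$ ranges over the parents. For a network of size $n$, these formulas form a monotone circuit with $O(n)$ gates of fan-in at most two.

**Lemma 1** *In a divergent network, unit $i$ can have positive level under design $y$ if and only if $\mathrm{up}(i)=1$. A design that satisfies the premiere cuts is undominated.*

*Proof.* In a feasible flow, every node carrying flow has $\mathrm{down}=1$, by induction from the sinks. It then has $\mathrm{up}=1$, by induction from the sources.

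Conversely, if $\mathrm{up}(i)=1$, some path from a source to $i$ has $\mathrm{down}=1$ throughout. Give this source a small positive level and the other sources level zero, and proceed in topological order. The level of a unit is determined by its only input. A structural node divides its inflow equally among the arcs whose heads have $\mathrm{down}=1$. Only open units receive flow, and $i$ is among them.

If $y$ satisfies the premiere cuts, the cuts for outputs give $\mathrm{down}=1$ at all open units, by induction from the sinks. The cuts for inputs then give $\mathrm{up}=1$, by induction from the sources. □

Some hypothesis such as divergence is needed, although [12] states completeness without one. If one unit supplies two streams in ratio 1:1 directly to a unit that requires them in ratio 1:2, neither can operate, but the premiere cuts permit both.

The next lemma is a form of Yannakakis's theorem [20]. A *product* is a function $a(y)b(S)$ with $a,b\ge0$. For a fixed unit $i$, define

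$$\sigma_i(y,S)=K\sum_{j\in S}y_j-1,$$

where $y$ is undominated, $y_i=1$, and (1) is a logic cut.

**Lemma 2** *If there is a $K$-formulation of size $s$, each $\sigma_i$ is a sum of $s+1$ products. If each $\sigma_i$ is a sum of $R$ products, there is a $K$-formulation of size at most $n(R+n+2)$.*

*Proof.* By Farkas's lemma, on the solution set $K\sum_{j\in S}y_j-y_i$ is a nonnegative combination of the constant 1 and the $s$ slacks. Evaluating this at one extension of each design proves the first statement.

For the second, extend the given factors by zero to designs with $y_i=0$. Add the products $(1-y_i)y_j\cdot K[j\in S]$, where brackets denote an indicator. Then $K\sum_{j\in S}y_j-y_i=\sum_k a_k(y)b_k(S)$ for all undominated $y$. Replace each $a_k(y)$ by a new nonnegative variable and impose these equations for all $S$. Do so for each $i$, and add $0\le y\le1$. □

All our bounds will concern one function. Let $H$ be an acyclic digraph with a distinguished *root* $r$. Given $z\in\{0,1\}^H$, call $v$ *live* if $z_v=1$. A *dead end* is a live node with no live child. Put

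$$D_v(z)=z_v\prod_{w\text{ child of }v}(1-z_w),\qquad V(z)=(1-z_r)+\sum_vD_v(z).$$

Since $H$ is acyclic, $V\ge1$. A *term* $T$ is a product of literals $z_v$ or $1-z_v$ on distinct nodes, and $|T|$ is their number.

## 5 Small Formulations

Fix $i$. Let $H$ be the circuit for $\mathrm{up}(i)$, with one input gate for each unit and with arcs from gates to their arguments. Its root is the output. Number its $N=O(n)$ nodes so that children are lower than parents and the root is highest.

Given $(y,S)$ in the domain of $\sigma_i$, declare a gate live if it is 1 at $y$ and 0 at the design that closes exactly $S$. The root is live by Lemma 1. Every live AND or OR gate has a live child, so the dead ends are the open units in $S$. Hence $\sigma_i=KV-1$. In this section we consider only vectors with $z_r=1$.

Given a parameter $L$, call a function of $z$ *simple* if it is nonnegative and computed by a decision tree of depth $O(L)$. Each query is settled by one bit depending on $y$ and one depending on $S$. A simple function is therefore a sum of $2^{O(L)}$ products.

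Write $f\preceq g$ if $g-f$ is a sum of $N^{O(1)}$ simple functions. By Lemma 2, the relation $1\preceq KV$ for each $i$ gives a $K$-formulation of size $n^{O(1)}2^{O(L)}$.

We use the following *leaf test*. Let $f$ and $f_1,\dots,f_m$ be simple, with $m=N^{O(1)}$. Suppose that on each leaf of some tree of depth $O(L)$, $f$ is constant and at most $\sum_k\underline f_k$, where $\underline f_k$ is the minimum of $f_k$ on that leaf. Then $f\preceq\sum_kf_k$, because each $f_k-\underline f_k$ is simple and so is $\sum_k\underline f_k-f$.

**Lemma 3** *We have $s(n,1)\le2^{O(n/\log n)}$.*

*Proof.* In an acyclic digraph with $N$ nodes, out-degree at most two and a live root, a decision tree of depth $O(N/\log N)$ can find a dead end. This is the theorem of Dymond and Tompa [5], in the equivalent query form given by Chan [3]. The leaf test yields $1\preceq V$ with $L=N/\log N$. □

To do better we imitate Aldous's method for local search [1], which samples some nodes and walks down from the lowest live one. A small failure probability is not enough, since it must be certified in the order $\preceq$. The symmetry behind the sampling lemma of Gärtner and Welzl [7] provides the certificate.

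**Lemma 4** *Fix $0<\varepsilon\le1$. For all $K\ge1+\varepsilon$, we have $s(n,K)\le n^{O(1)}2^{O(\sqrt{n/\log 2K})}$, with constants depending only on $\varepsilon$.*

*Proof.* Put $h=\min\{N,\,1+\lfloor\log_9(K/(1+\varepsilon))\rfloor\}$ and $L=\lceil\sqrt{N/h}\,\rceil$. Divide the nodes, from lowest to highest, into $h$ nonempty intervals of at most $L^2$ nodes.

*Claim.* Each interval has a list of $m=\lceil16L\ln(3L^2)\rceil$ subsets, called *samples*, each of size at most $L$, such that every set of $x\le L$ nodes of the interval meets at least a fraction $x/(4L)$ of the samples.

*Proof of claim.* Form each sample by $L$ independent uniform draws. It meets a given $x$-set with probability at least $1-e^{-x/L}\ge x/(2L)$. By Chernoff's bound the requirement fails for this set with probability at most $e^{-mx/(16L)}\le(3L^2)^{-x}$. There are at most $L^{2x}$ such sets, and $\sum_{x\ge1}3^{-x}<1$. This proves the claim.

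Add the root to each sample of the last interval. Fix an integer $q$ with $1-4/(q+1)\ge1/(1+\varepsilon)$. Let $U$ be the union of $q$ independent random samples of interval $b$, and let $\Phi_b(z)$ be the probability that $U$ contains a live node. Thus $\Phi_h=1$. Say that a sample $G$ *undercuts* $U$ if $U$ contains a live node and $G$ contains one lower than all live nodes of $U$.

Fix $U$ and consider the tree that reads $U$ and, if it finds a live node, walks from the lowest one through live children for up to $L$ steps. The walk either finds a dead end or exhibits $L$ lower live nodes. In the second case, apply the claim to the part of the walk in each interval. The resulting fractions total at least $1/4$. So the leaf test gives

$$[U\text{ contains a live node}]\preceq V+4\Pr_G[G\text{ undercuts }U]+4\sum_{b'<b}\Phi_{b'}, \tag{2}$$

where $G$ is a random sample of interval $b$.

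Among $q+1$ samples, at most one undercuts the union of the others. If one does, at least two contain live nodes, so one of the first $q$ does. These events depend on $O(L)$ nodes. Averaging over the samples therefore gives

$$(q+1)\Pr_{U,G}[G\text{ undercuts }U]\preceq\Phi_b .$$

Average (2) over $U$ and substitute to obtain

$$\Phi_b\preceq(1+\varepsilon)V+8\sum_{b'<b}\Phi_{b'} .$$

By induction, $\Phi_b\preceq(1+\varepsilon)9^{b-1}V$. This relation is a nonnegative combination of at most $h\le N$ of the preceding ones, so the number of simple functions stays polynomial. Taking $b=h$ gives $1\preceq KV$. □

## 6 Networks from Graphs

For lower bounds we must turn arbitrary products into terms. Results of this type are due to Göös et al. [10] and to Kothari, Meka and Raghavendra [15], who replace each variable by a gadget on a logarithmic number of bits. To keep the networks linear in size we need a gadget of constant size, so we prove the required version in full.

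Let $X=\mathbb F_2^{10}\setminus\{0\}$. Choose a uniformly random ordered basis $e_1,\dots,e_{10}$, with dual basis $e_1^*,\dots,e_{10}^*$. For $\xi,\zeta\in\mathbb F_2$ put

$$A_\xi=\xi e_1+e_2+\mathrm{span}(e_3,\dots,e_6),\qquad B_\zeta=e_1^*+\zeta e_2^*+\mathrm{span}(e_7^*,\dots,e_{10}^*).$$

Given a bit $z$, choose the basis, a uniform $\xi$, and independent uniform $x\in A_\xi$ and $u\in B_{\xi+z}$. Let $\nu_z$ be the law of $(x,u)$. Under this law the inner product $\langle x,u\rangle$ always equals $z$. For $z\in\{0,1\}^N$, let $\nu_z$ be the product of these laws. For a function on $X^N$, let $\|\cdot\|$ denote its root mean square.

**Lemma 5** *For nonnegative functions $a,b$ on $X^N$ there are coefficients $c_T\ge0$ such that*

$$\mathbb E_{\nu_z}[a(x)b(u)]=\sum_Tc_TT(z)\ \text{ for all }z,\qquad \sum_Tc_T4^{|T|}\le\|a\|\,\|b\| .$$

*Proof.* First take one coordinate and fix the basis. Write the means of $a$ on $A_0,A_1$ as $\alpha+\gamma,\alpha-\gamma$, and those of $b$ on $B_0,B_1$ as $\beta+\delta,\beta-\delta$. Then $|\gamma|\le\alpha$ and $|\delta|\le\beta$. With subscripts $\pm$ denoting positive and negative parts, define the nonnegative vectors

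$$\phi_*=\tfrac1{\sqrt2}(\alpha+|\gamma|,\ \alpha-|\gamma|),\qquad \phi_0=\phi_1=\sqrt2(\gamma_+,\gamma_-),$$

$$\psi_*=\tfrac1{\sqrt2}(\beta-|\delta|,\ \beta+|\delta|),\qquad\psi_0=\sqrt2(\delta_+,\delta_-),\qquad\psi_1=\sqrt2(\delta_-,\delta_+).$$

The conditional expectation of $a(x)b(u)$ is

$$\alpha\beta+(-1)^z\gamma\delta=\phi_*\cdot\psi_*+(1-z)\,\phi_0\cdot\psi_0+z\,\phi_1\cdot\psi_1. \tag{3}$$

Now average over the basis. Any two of the 32 vectors of $A_0\cup A_1$, specified by their coordinates in the basis, form a uniform pair $(x,x')$ of distinct elements of $X$. Put $\mu=\mathbb E[a(x)a(x')]\le\|a\|^2$. Then $\mathbb E\gamma^2=(\|a\|^2-\mu)/32$ and $\mathbb E\alpha^2=\mu+\mathbb E\gamma^2$. Consequently

$$\mathbb E\big[|\phi_*|^2+4|\phi_0|^2+4|\phi_1|^2\big]=\mathbb E[\alpha^2+17\gamma^2]=\mu+\tfrac{18}{32}(\|a\|^2-\mu)\le\|a\|^2. \tag{4}$$

The same holds for $\psi$ and $b$.

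We now use induction on $N$, the case $N=0$ being trivial. Apply (3) to the first coordinate with all others held fixed. For each basis, every entry of a vector $\phi$ is a nonnegative function of the remaining coordinates of $x$ alone, and likewise for $\psi$ and $u$. Apply the induction hypothesis to each product of corresponding entries.

The literals $1-z_1$ and $z_1$ in (3) multiply the weights $4^{|T|}$ by 4. By Cauchy–Schwarz, the total weight is thus at most the geometric mean of the left sides of (4) for $a$ and for $b$, each averaged over the remaining coordinates. This is at most $\|a\|\|b\|$. □

**Lemma 6** *Let $H$ be a rooted acyclic digraph with $N$ nodes and out-degree at most three. There is a divergent network of size $O(N)$ with the following property. If it has a $K$-formulation of size $s$, then on $\{0,1\}^H$*

$$KV-1=\sum_Tc_TT,\qquad c_T\ge0,\qquad\sum_Tc_T4^{|T|}\le(s+1)K(N+1). \tag{5}$$

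*Proof.* For each $v\in H$ create the following:

- A source unit $F_v$. Through one structural node it feeds units $(v,a)$, one for each $a\in X$.
- Structural nodes $[v,a]$. The output of $(v,a)$ enters $[v,a]$.
- Units $(v,a,\tau)$, one for each $a\in X$ and each map $\tau$ from the children of $v$ to $X$. This unit takes its input from $[v,a]$ and sends one output to $[w,\tau(w)]$ for each child $w$.

Units divide their flow equally among their outputs, and all capacities are 1. The network is divergent and has size $O(N)$.

For $x\in X^H$, let the design $y(x)$ open $F_v$, $(v,x_v)$ and $(v,x_v,\tau)$ for every $v$, where $\tau(w)=x_w$. Feeding a small amount from every source shows that $y(x)$ is undominated.

For $u\in X^H$, let $S(u)$ contain the units $(r,a)$ with $\langle a,u_r\rangle=0$. Let it also contain the units $(v,a,\tau)$ with $\langle a,u_v\rangle=1$ and $\langle\tau(w),u_w\rangle=0$ for all children $w$. Suppose $S(u)$ is closed and $F_r$ has positive level. Then flow reaches some $[r,a]$ with $\langle a,u_r\rangle=1$. From any $[v,a]$ with $\langle a,u_v\rangle=1$, flow must pass to a node of the same kind at a child of $v$. This cannot continue forever, so $F_r$ and $S(u)$ form a logic cut.

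The number of units of $S(u)$ open in $y(x)$ is $V(z)$, where $z_v=\langle x_v,u_v\rangle$. By Lemma 2,

$$KV(z)-1=\sum_{k=0}^sa_k(x)b_k(u)$$

with nonnegative factors. Each summand is at most $K(N+1)$ everywhere, so $\|a_k\|\|b_k\|\le K(N+1)$. Take expectations under $\nu_z$ and apply Lemma 5. □

Both of our graphs use the *butterfly* of width $W$, a power of two. It has $1+\log W$ levels of $W$ nodes and out-degree at most two. Each of its $W$ entries is joined to each of its $W$ exits by a unique *route*, and each node lies on exactly $W$ routes.

## 7 Exact Formulations

We use two classical constructions.

1. Consider the game in which a pebble may be placed on a node whose children are all pebbled, and may be removed at any time. For large $N$ there is an acyclic digraph $G$ with $N$ nodes and out-degree at most two in which some node $r$ cannot be pebbled, from the empty position, with fewer than $p=\lfloor c_0N/\log N\rfloor$ pebbles. Here $0<c_0\le1$ is absolute (Paul, Tarjan and Celoni [17]).
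2. There is a *superconcentrator* with $N$ inputs, $N$ outputs and $O(N)$ arcs. This is an acyclic digraph in which any $k$ inputs and any $k$ outputs are joined by $k$ node-disjoint paths (Pippenger [19]). By inserting binary trees we may assume out-degree at most two.

Put $d=\lfloor(p-2)/4\rfloor$, and let $W$ be the least power of two exceeding $2d$. Give each node of $G$ one more child, namely its own input of the superconcentrator. Identify $W$ of the outputs with the entries of a butterfly. Call the added nodes the *drain*, and call the whole graph $H$. It has root $r$, out-degree at most three, and $O(N)$ nodes.

A term is *witnessing* if it contains $1-z_r$, or contains all literals of some $D_v$ as defined in $G$.

**Lemma 7** *Let $T$ be a term with $|T|\le d$ that requires no drain node to be live. If $T$ vanishes at every $z\in\{0,1\}^H$ with $V(z)=1$, then $T$ is a sum of witnessing terms with fewer than $p$ literals each.*

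*Proof.* Let $Z$ be the set of drain nodes in $T$. At most $dW$ routes meet $Z$. So for some exit $e$, at least $W-d\ge d+1$ entries have routes to $e$ that avoid $Z$.

Let $B$ be the set of nodes of $G$ whose drain child has no path to $e$ avoiding $Z$. Then $|B|\le d$. Otherwise we could join $d+1$ of those children to $d+1$ of those entries by disjoint paths, one of which would avoid $Z$.

Write $T$ as the sum of its refinements $T'$ that also fix $r$, the nodes of $B$, and their children in $G$. Each has at most $4d+1<p$ literals. Suppose some $T'$ is not witnessing, and choose $z$ on $G$ consistently with it. For each $v\in G\setminus B$, make live a path from its drain child to $e$ that avoids $Z$. Make no other drain node live.

The root is live and no node of $B$ is a dead end, since $T'$ is not witnessing. Every other node of $G$ has a live drain child. Thus $e$ is the only dead end, and $V(z)=1$. But $T(z)=1$, a contradiction. □

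**Theorem 1** *For divergent networks, $s(n,1)=2^{\Theta(n/\log n)}$.*

*Proof.* The upper bound is Lemma 3. For the lower bound we use the functional that links reversible pebbling with Nullstellensatz degree in [4].

A *reversible move* adds or removes a node of $G$ whose children in $G$ are all present. Let $\mathcal R$ be the family of sets reachable from $\emptyset$ by such moves, using only sets of size less than $p$. No member of $\mathcal R$ contains $r$.

The functions $m_U=\prod_{v\in U}(1-z_v)$ form a basis for the functions on $\{0,1\}^G$. Define a linear functional by $\Lambda(m_U)=[U\in\mathcal R]$. Extend it to functions on $\{0,1\}^H$ by first setting the drain variables to zero. Then $\Lambda(1)=1$ and $|\Lambda(T)|\le2^{|T|}$.

This functional vanishes on witnessing terms with fewer than $p$ literals. Indeed, a term containing $1-z_r$ expands into functions $m_U$ with $r\in U$. A term containing $D_v$ expands into differences $m_U-m_{U\cup\{v\}}$, where the two sets have size less than $p$ and differ by a reversible move. In particular $\Lambda(V)=0$.

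Now take a 1-formulation of size $s$ for the network built from $H$, and consider (5). Every $T$ with $c_T>0$ vanishes where $V=1$. If also $|T|\le d$, then $\Lambda(T)=0$, either because $T$ requires a live drain node or by Lemma 7. Therefore

$$1=|\Lambda(V-1)|\le\sum_{|T|>d}c_T2^{|T|}\le2^{-d}(s+1)(|H|+1).$$

Taking $N$ to be a small constant multiple of $n$ proves the theorem. □

## 8 Approximate Formulations

For $K>1$ the function $KV-1$ has no zeros, so the last argument fails. We instead construct a branching process with signed probabilities. Every outcome has a descendant in each generation, but the expected number of descendants shrinks geometrically. Events that involve few nodes will nevertheless have nonnegative probability.

Let $W=2^k\ge512$ and $J=W-1$. List the nonzero elements of $\mathbb F_2^k$ as $g_1,\dots,g_J$. A *block* starts with a grid of nodes $(t,w)$, where $0\le t\le J$ and $w\in\mathbb F_2^k$. The children of $(t-1,w)$ are $(t,w)$ and $(t,w+g_t)$. Row 0 holds the *entries* of the block. Row $J$ is the first level of a butterfly, whose exits are the *exits* of the block. A block has at most $2W^2$ nodes. Attach a variable $\theta_v$ to each node outside row 0.

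Fix an entry $w$. A string $p\in\{0,1\}^J$ determines a path with nodes $p(t)=(t,\,w+\sum_{i\le t}p_ig_i)$. Let $p^i$ be $p$ with bit $i$ flipped, and define $p^{ij}$ similarly. Branching a second path symmetrically from a random first one is an idea of Göös and Pitassi [11]. Put

$$a_p=\prod_{t\ge1}\theta_{p(t)},\qquad b_{p,i}=\prod_{t\ge i}\theta_{p^i(t)},\qquad c_{p,i,j}=\prod_{t\ge\max(i,j)}\theta_{p^{ij}(t)}.$$

Let $\rho_{p,e}$ be the product of the variables strictly inside the route from $p(J)$ to exit $e$. With $e$ uniform, put

$$f_p=\mathbb E_e[\rho_{p,e}\theta_e],\qquad m_{p,i}=\mathbb E_e[\rho_{p,e}\,\rho_{p^i,e}\,\theta_e].$$

Finally, with $p$ uniform and $(i,j)$ a uniform pair of distinct indices, define

$$P_1=\mathbb E[a_pf_p],\qquad P_2=\mathbb E[a_pb_{p,i}f_pf_{p^i}],\qquad P_M=\mathbb E[a_pb_{p,i}m_{p,i}],$$

$$P_4=\mathbb E[a_pb_{p,i}b_{p,j}c_{p,i,j}\,f_pf_{p^i}f_{p^j}f_{p^{ij}}].$$

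These are the generating functions of one path, two paths, two paths merged at an exit, and four paths. The signed law is

$$Q_w=\tfrac1{16}\,(14P_1-7P_2+7P_M+2P_4).$$

Clearly $Q_w(\mathbf 1)=1$. Each of its monomials contains a child of $w$, and contains a child of each non-exit node that it contains.

The derivative $\partial_v$ at $\mathbf 1$ counts expected visits to $v$. After summing over the entries $w$, each path contributes at most 1 at a grid node and exactly 1 at a later node. The two paths of $P_M$ count only once at an exit, and elsewhere the contributions of $P_2$ and $P_M$ cancel. Hence

$$\sum_w\partial_vQ_w(\mathbf1)=\frac{14-14+7+8}{16}=\frac{15}{16}\ \text{ at an exit},\qquad \sum_w\partial_vQ_w(\mathbf1)\le\frac{22}{16}<2\ \text{ elsewhere}. \tag{6}$$

The *deficit* of a point $\theta$ with coordinates in $[0,1]$ is $\sum_v(1-\theta_v)$. Call a polynomial *$\Delta$-positive* if it and its partial derivatives of all orders are nonnegative at every such point of deficit at most $\Delta$.

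**Lemma 8** *Each $Q_w$ is $(W/64)$-positive.*

*Proof.* Fix a point of deficit $\Delta\le W/64$, and let a bar denote evaluation there. Write $F\sqsupseteq F'$ if all Taylor coefficients of $F-F'$ at this point are nonnegative. Sums and products of polynomials $\sqsupseteq0$ are again $\sqsupseteq0$. A polynomial $F$ with nonnegative coefficients satisfies $F\sqsupseteq\bar F\ge0$.

Put $\kappa_p=\max(0,2\bar f_p-1)$ and $h_p=f_p-\kappa_p$. Since $\kappa_p\le\bar f_p\le1$, we have $h_p\sqsupseteq0$. The monomial $a_pb_{p,i}$ is unchanged when $p$ is replaced by $p^i$. Hence $P_2=A+2B_0+2B_1+C$, where

$$A=\mathbb E[a_pb_{p,i}\,\kappa_p\kappa_{p^i}],\qquad B_0=\mathbb E[a_p\bar b_{p,i}\,h_p\kappa_{p^i}],$$

$$B_1=\mathbb E[a_p(b_{p,i}-\bar b_{p,i})\,h_p\kappa_{p^i}],\qquad C=\mathbb E[a_pb_{p,i}\,h_ph_{p^i}].$$

We bound these four parts. First, $P_1\sqsupseteq B_0$, because $\bar b_{p,i}\kappa_{p^i}\le1$.

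Second, the inequalities $\theta_e\ge\theta_e^2$ and $xx'\ge x+x'-1$ on $[0,1]$ give $\bar m_{p,i}\ge\bar f_p+\bar f_{p^i}-1$. If $\kappa_p$ and $\kappa_{p^i}$ are both positive, the right side is their mean, which is at least their product. So in all cases $m_{p,i}\sqsupseteq\kappa_p\kappa_{p^i}$, and $P_M\sqsupseteq A$.

Third, substitute $f=\kappa+h$ in $P_4$. The monomial $a_pb_{p,i}b_{p,j}c_{p,i,j}$ is unchanged by flipping bit $i$ or $j$ of $p$, and by exchanging $i$ and $j$. Keep only the four summands with one factor $h$, and the four with two factors $h$ at adjacent corners of the square $\{p,p^i,p^j,p^{ij}\}$. By symmetry,

$$P_4\sqsupseteq4\,\mathbb E\big[a_pb_{p,i}b_{p,j}c_{p,i,j}\,(h_p\kappa_{p^i}+h_ph_{p^i})\,\kappa_{p^j}\kappa_{p^{ij}}\big].$$

In the part with $h_p\kappa_{p^i}$ use

$$b_{p,i}b_{p,j}c_{p,i,j}\sqsupseteq\big[(b_{p,i}-\bar b_{p,i})\bar b_{p,j}+\bar b_{p,i}(b_{p,j}-\bar b_{p,j})\big]\bar c_{p,i,j},$$

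whose two summands contribute equally. In the other part use $b_{p,j}c_{p,i,j}\sqsupseteq\bar b_{p,j}\bar c_{p,i,j}$. This gives

$$P_4\sqsupseteq\omega\,(8B_1+4C),\qquad\omega=\min_{p,i}\ \mathbb E_{j\ne i}\big[\bar b_{p,j}\,\bar c_{p,i,j}\,\kappa_{p^j}\kappa_{p^{ij}}\big].$$

To estimate $\omega$, fix $p$ and $i$. Split the deficit into $\Delta_1$ on the grid and $\Delta_2$ on the remaining nodes. We repeatedly use $1-\prod x_l\le\sum(1-x_l)$ for $x_l\in[0,1]$.

Since the $g_j$ are distinct, the monomials $b_{p,j}$ for different $j$ have no variable in common. Thus $\sum_j(1-\bar b_{p,j})\le\Delta_1$, and the same holds for $c_{p,i,j}$. The nodes $p^j(J)$ are distinct, and each butterfly node lies on $W$ routes. Thus

$$\sum_j(1-\kappa_{p^j})\le2\sum_j(1-\bar f_{p^j})\le2\Delta_2,$$

and the same holds for $p^{ij}$. It follows that

$$\omega\ge1-\frac{2\Delta_1+4\Delta_2}{W-2}\ge\frac78 .$$

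Combining the three estimates,

$$14P_1+7P_M+2P_4\sqsupseteq14B_0+7A+14B_1+7C=7P_2.\qquad\square$$

Let $H$ be a chain of $\ell$ blocks, with the exits of each identified with the entries of the next. Put $d=W/128$.

**Lemma 9** *For some entry $r$ of the first block, taken as root, there is a linear functional $\Lambda$ on the functions on $\{0,1\}^H$ such that*

$$\Lambda(1)=1,\qquad\Lambda(V)\le(15/16)^\ell,\qquad\Lambda(T)\ge0\ \text{ if }|T|\le d,\qquad|\Lambda(T)|\le2^{|T|}\ \text{ for all }T.$$

*Proof.* Put $R_e=1$ for the exits of the last block, which we call *final*. Working backward, define $R_w$ for an entry $w$ of a block by substituting $\theta_eR_e$ for $\theta_e$ in $Q_w$, at every exit $e$ of that block. Then $R_w(\mathbf1)=1$. By (6) and the chain rule,

$$\sum_w\partial_vR_w(\mathbf1)\le2 \tag{7}$$

for every $v$, where $w$ ranges over the entries of any one block. For the first block and a final node $v$, this sum equals $(15/16)^\ell$. There are $W$ entries and $W$ final nodes, so some entry $r$ satisfies

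$$\sum_{v\text{ final}}\partial_vR_r(\mathbf1)\le(15/16)^\ell. \tag{8}$$

*Claim.* Every $R_w$ is $d$-positive.

*Proof of claim.* Assume this for the exits $e$ of the block with entry $w$, and let $\theta$ have deficit at most $d$. Along the segment from $\theta$ to $\mathbf1$, each $R_e$ is nonnegative, nondecreasing and convex. So $0\le R_e(\theta)\le1$ and

$$1-R_e(\theta)\le\sum_v(1-\theta_v)\,\partial_vR_e(\mathbf1).$$

By (7), $\sum_e(1-R_e(\theta))$ is at most twice the deficit of the variables of later blocks. The point substituted into $Q_w$ therefore has deficit at most $2d=W/64$. Lemma 8 and the chain rule prove the claim.

Expand $P=\theta_rR_r=\sum_\mu\lambda_\mu\theta^\mu$. Let $z(\mu)$ indicate the variables present in $\theta^\mu$, and put $E(F)=\sum_\mu\lambda_\mu F(z(\mu))$. Then $E(1)=1$.

Suppose a term $T$ requires the nodes of $O$ to be live and those of $Z$ not to be. Checking one monomial at a time shows that

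$$E(T)=\int_{[0,1]^O}\Big(\prod_{v\in O}\partial_v\Big)P\ d\theta_O,$$

where the variables in $Z$ are set to 0 and those outside $O\cup Z$ to 1. The claim gives $E(T)\ge0$ when $|T|\le d$. It also gives $E(z_v)\le\partial_vP(\mathbf1)$. In every $z(\mu)$ with $\lambda_\mu\ne0$, the root is live and all dead ends are final. Hence $E(V)\le(15/16)^\ell$ by (8).

Define $\Lambda$ to agree with $E$ on $\prod_{v\in U}z_v$ when $|U|\le d$, and to vanish on larger monomials. These values lie in $[0,1]$, since for $|U|\le d$ the terms on $U$ have nonnegative values that sum to 1. Thus $|\Lambda(T)|\le2^{|T|}$. The other properties are inherited from $E$, because $V$ has degree at most $3\le d$. □

**Theorem 2** *There is an absolute constant $c>0$ such that, for divergent networks and each fixed $0<\varepsilon\le1$,*

$$s(n,K)=2^{\Theta(\sqrt{n/\log2K})}$$

*for large $n$, uniformly over $1+\varepsilon\le K\le2^{cn^{1/3}}$.*

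*Proof.* The upper bound is Lemma 4, whose polynomial factor is absorbed in this range.

For the lower bound take $\ell=\lceil11\log2K\rceil$, so that $(15/16)^\ell\le1/(2K)$. The network that Lemma 6 builds from $H$ has size $O(\ell W^2)$. Choose $W$ as large as possible subject to this size being at most $n$. Then $d\ge c_1\sqrt{n/\log2K}$ for an absolute $c_1>0$.

Given a $K$-formulation of size $s$, apply the functional of Lemma 9 to (5):

$$-\tfrac12\ge\Lambda(KV-1)\ge-\sum_{|T|>d}c_T2^{|T|}\ge-2^{-d}(s+1)K(n+1).$$

So $s+1\ge2^d/(2K(n+1))$. If $c$ is small enough and $n$ is large, the denominator is at most $2^{d/2}$. □

**Corollary 1** *For large $n$, some divergent network of size at most $n$ has $\max(s,K)\ge2^{\Omega(n^{1/3})}$ for every $K\ge1$ and every $K$-formulation of size $s$. The exponent $1/3$ is best possible for divergent networks.*

*Proof.* Apply Theorem 2 at $K_0=2^{cn^{1/3}}$. A $K$-formulation with $K\le K_0$ is also a $K_0$-formulation. □

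The proofs also apply to the matrices studied in [9, 13, 14]. For a monotone circuit, let $M(x,x')$ count the coordinates that are 1 in the accepted input $x$ and 0 in the rejected input $x'$.

**Corollary 2** *Theorems 1 and 2 hold, in the same ranges of $K$, for the largest nonnegative rank of the matrix with entries $M(x,x')-1/K$, taken over monotone circuits with at most $n$ nodes and fan-in two.*

*Proof.* Section 5 factors this matrix for any such circuit. The lower bounds use only a factorization of one of its submatrices, for the circuit $\mathrm{up}(F_r)$. □

## 9 Future Research

Two ranges of $K$ remain open. The first is the transition from exponent $\sqrt n$ to $n/\log n$ as $K$ approaches 1. The second is $K>2^{cn^{1/3}}$. Lemma 4 gives polynomial size at $K=2^{O(n/\log^2n)}$, but we have shown only that polynomial size can force $K\ge2^{\Omega(n^{1/3})}$.

The lower bounds hold a fortiori for general processing networks. The upper bounds depend on Lemma 1, and we do not know whether units with several inputs and several outputs raise the worst-case size further. It would also be useful to identify classes of networks arising in practice, beyond those of Section 2, on which a polynomial number of inequalities implies every logic cut.
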